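# RKTD: Optimal FDP Certificates for LLM Training Data Detection without a Shared Null Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Lv (2026) certify the false discovery proportion (FDP) of knockoff-based training data detection with an external pool of non-members. Their theorem requires the pool and the evaluated non-members to have the same distribution, and so do the sharper conformal FDP bounds. We replace this requirement by a strictly weaker one: both samples are sign-symmetric up to a common, unknown monotone distortion. Their scales and tails may differ arbitrarily. Under this condition, Reflected KTD (RKTD) gives a finite-sample FDP certificate at all thresholds and needs no bound on the number of nulls. We then find the cost of certification at confidence $1-\alpha$, including its constant, as $\alpha\to0$. At every regular instance, dense or sparse, no valid procedure has an asymptotically smaller cost than RKTD. If the null distributions do agree and no members lie below their median, knowing that they agree reduces this second-order cost by a factor of at most $\sqrt2$.

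## 1 Introduction

An audit of a language model reports a set of texts as training members, and few of these reports should be wrong. Knockoff-based training data detection (KTD) compares each text with generated imitations and uses the negative statistics to estimate the number of false positives [Hu et al., 2025]. Wang et al. [2026] show that imperfect imitations make the null statistics asymmetric, so that KTD fails. Their Asymmetry-adjusted KTD (AKTD) repairs the threshold with a pool of known non-members.

Their main theorem gives $\mathbb P(\mathrm{FDP}\le q)\ge1-\alpha$, with three restrictions. The pool must have exactly the distribution of the evaluated nulls. The penalty scales with a supplied bound on the number of nulls. It is also so large that the certified rule makes no discoveries in their experiments. Conformal envelopes reduce the last two problems [Gazin et al., 2024, Song et al., 2026], but they keep the first.

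We observe that the pool does not need to supply the null distribution. It only needs to identify the low threshold that is the reflection of a given high threshold. The candidates below the low threshold then measure the null tail in their own domain. If the imperfection of the knockoffs acts as a monotone distortion, the reflection pairs the upper and lower quantiles of the pool, whatever the distortion is.

This leads to two main results. Theorem 1 proves the conclusion of the AKTD theorem for a new procedure under *latent sign symmetry*. This condition contains the same-null assumption for every null law, however skewed, and it contains the exchangeability assumption of conformal inference. Theorem 2 shows that the procedure falls short of an oracle that knows the distortion by

$$
(1+o_P(1))\,\frac{2}{\omega_*-q}\sqrt{\Big(v+\frac{\beta^2v^2}{k}\Big)\log\frac1\alpha}
$$

selections, and that no valid procedure does better. Here $v$ is $q$ times the oracle's selection count, $k$ is the expected number of pool statistics above its threshold, and $\beta,\omega_*$ describe the local shape of the distributions. The procedure is given none of these quantities.

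## 2 Related Work

**Calibration with external nulls.** Conformal p-values give false discovery rate (FDR) control when the pool and the nulls are suitably exchangeable [Bates et al., 2023, Mary and Roquain, 2022]. Gazin et al. [2024] prove a uniform FDP bound of Dvoretzky–Kiefer–Wolfowitz (DKW) type. Song et al. [2026] sharpen it by simulating the exact joint law of the null p-values. These are the strongest predecessors of Theorem 1 known to us, and both assume exchangeability. Mary and Roquain [2022] study the pool size needed to approach oracle power, and Nie and Wu [2023] determine first-order power limits in the two-group model. Theorem 2 concerns the second-order term when the null law is unknown.

**Knockoffs and symmetry.** Counting the opposite tail is due to Barber and Candès [2015]; see also Arias-Castro and Chen [2017] and the mirror-conservative p-values of Lei and Fithian [2018]. Katsevich and Ramdas [2020] obtain uniform FDP bounds from exponential martingales. In these works the reflection is known. Barber et al. [2020] bound the inflation caused by inexact knockoffs. Zhang [2026] calibrates sign odds with negative controls, assuming that the odds transfer within finitely many cells. Closest in motivation, Liu [2026] centers rewrite statistics with a null mean borrowed from another domain. The guarantee there assumes symmetry after centering, and some FDR inflation is observed. We allow an arbitrary monotone distortion and account for the error in learning it.

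**Tools.** Our martingales use the method of mixtures [Robbins, 1970, Howard et al., 2021]. Taking the worst case over a nuisance parameter is classical; see Berger and Boos [1994]. Removing an unknown monotone map by matching quantiles resembles the changes-in-changes method of Athey and Imbens [2006].

## 3 Preliminaries

**Training data detection.** The candidates have statistics $W_1,\dots,W_n$, and large values suggest membership. We condition on the set $\mathcal H_0$ of non-members and write $n_0=|\mathcal H_0|$ and $n_1=n-n_0$. A selected set $S$ has $\mathrm{FDP}(S)=|S\cap\mathcal H_0|/(|S|\vee1)$, and the FDR is its expectation. Throughout, $q,\alpha\in(0,1)$. For $t\in\mathbb R$, let

$$
R(t)=\#\{j:W_j\ge t\},\qquad V(t)=\#\{j\in\mathcal H_0:W_j\ge t\}.
$$

**External pool.** The pool has statistics $C_1,\dots,C_M$, ordered as $C_{(1)}\le\dots\le C_{(M)}$. Define

$$
K(t)=\#\{i:C_i\ge t\},\qquad L(l)=\#\{j:W_j\le C_{(l+1)}\},\quad l=0,\dots,M-1.
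$$

Set $L(l)=n$ for $l\ge M$, and round non-integer arguments down.

**The AKTD certificate.** Given $\bar n_0\ge n_0$, certified AKTD accepts a threshold $t>0$ when $1+\#\{j:W_j\le-t\}+B_\alpha(t)\le qR(t)$. Its penalty is

$$
B_\alpha(t)=\bar n_0\,\widehat a_M(t)+\bar n_0\sqrt{2\log(4/\alpha)/M}+\sqrt{2\bar n_0\log(4/\alpha)},\tag{1}
$$

where $\widehat a_M(t)=(K(t)-\#\{i:C_i\le-t\})_+/M$. Theorem 1 of Wang et al. [2026] gives $\mathbb P(\mathrm{FDP}\le q)\ge1-\alpha$ under the *same-null assumption*: the null and pool statistics are i.i.d. from one law.

## 4 Methodology

We first state the weaker assumption and then build the certificate. All proofs are in Appendix A.

### 4.1 Latent Sign Symmetry

**Assumption 1 (Latent sign symmetry)** *Possibly on an enlarged probability space, there are real random variables $(Z_j)_{j\in\mathcal H_0}$ and $(Z'_i)_{i\le M}$ with the following properties.*

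*(a) Given all their absolute values, the signs of the nonzero variables are independent and uniform on $\{-1,1\}$.*

*(b) Almost surely, $Z_j\le Z'_i$ implies $W_j\le C_i$.*

Part (b) holds if $W_j\le\phi(Z_j)$ and $C_i\ge\phi(Z'_i)$ for some nondecreasing $\phi$. Neither $\phi$ nor the latent variables are observed. As in the AKTD theorem, the member statistics are unrestricted and may depend on the nulls and the pool.

**Proposition 1 (Scope of the assumption)** *Each of the following conditions implies Assumption 1.*

*(i) The null and pool statistics are jointly exchangeable, with ties allowed. This includes the same-null assumption.*

*(ii) For a nondecreasing $\phi$, we have $W_j=\phi(\sigma_j\xi_j)$ for $j\in\mathcal H_0$ and $C_i=\phi(\sigma'_i\xi'_i)$. The noise variables $\xi_j,\xi'_i$ are independent and symmetric, with possibly different laws. The scales are independent of the noise and have any joint law.*

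*(iii) The null and pool statistics are independent, and the pool is i.i.d. with a continuous, strictly increasing distribution function $Q$. Each null value $p_j=1-Q(W_j)$ satisfies $\mathbb P(p_j\le s)\le\mathbb P(p_j\ge1-s)$ for all $s\le1/2$.*

Existing certificates do not extend to this model.

**Example 1.** Suppose there are no members and all statistics are independent. Let $\log W_j$ be uniform on $[-2,2]$ and $\log C_i$ uniform on $[-1,1]$. Condition (ii) holds. About $n/4$ candidates exceed every pool statistic, and no statistic is negative. Fix $q,\alpha$, take $\bar n_0=n$, and let $n,M\to\infty$. Above the pool, the penalty (1) is $o(n)$. Certified AKTD therefore has $\mathrm{FDP}=1$ with probability tending to one. The same happens to KTD, to Benjamini–Hochberg with conformal p-values, and to selection with the DKW envelope of Gazin et al. [2024].

### 4.2 Reflected Thresholding

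For $m\in\{n,M\}$ and $0<\lambda\le1$, put $d_m(\lambda)=\min\{|\log\lambda|,|\log(\lambda\sqrt m)|\}$. Let $\mu_m$ be the probability measure that has density

$$
\frac1{4\lambda\{1+d_m(\lambda)\}^2}
$$

on $(0,1)$ and puts its remaining mass at zero. Substituting $y=-\log\lambda$ shows that the density has mass at most $(1+2)/4$, so $\mu_m(\{0\})\ge1/4$. For integers $a,b\ge0$, define

$$
E_m(a,b)=\int(1+\lambda)^a(1-\lambda)^b\,\mu_m(d\lambda).
$$

This measures the evidence against a fair coin after $a$ heads and $b$ tails. It increases in $a$, decreases in $b$, and is at least $1/4$.

Suppose that $a$ nulls lie above $t$ and that the reflection of $t$ has $l$ pool statistics below it. If $l$ is small, then $L(l)$ is small and a large $a$ is implausible. If $l$ is much larger than $K(t)$, the pool itself is implausibly unbalanced. We multiply the two pieces of evidence and take the least favorable $l$:

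$$
\mathcal E(a,t)=\min_{0\le l\le M}E_n\big(a,L(l)\big)\,E_M\big(l,K(t)\big),
$$

$$
\widehat V_\alpha(t)=\max\big\{a\in\{0,\dots,R(t)\}:\mathcal E(a,t)<1/\alpha\big\}.
$$

The set is nonempty because $\mathcal E(0,t)\le1$.

**Algorithm 1** RKTD

**Require:** Candidate statistics, pool statistics, levels $q$ and $\alpha$.

1. Call $t\in\{W_1,\dots,W_n\}$ acceptable if $\widehat V_\alpha(t)\le qR(t)$. Equivalently, check that $\mathcal E(\lfloor qR(t)\rfloor+1,t)\ge1/\alpha$.
2. If no threshold is acceptable, return $\widehat S=\emptyset$.
3. Otherwise return $\widehat S=\{j:W_j\ge\tau\}$, where $\tau$ is the smallest acceptable threshold.

The algorithm uses only ranks and evaluates $O(nM)$ one-dimensional integrals.

### 4.3 The Certificate

**Theorem 1 (Certified RKTD)** *Under Assumption 1, for all $n$, $M$ and $\alpha$,*

$$
\mathbb P\big(V(t)\le\widehat V_\alpha(t)\ \text{for all }t\in\mathbb R\big)\ge1-\alpha.
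$$

*In particular, $\mathbb P(\mathrm{FDP}(\widehat S)\le q)\ge1-\alpha$, even if $q$ is chosen after seeing the data.*

Using all confidence levels together gives FDR control.

**Corollary 1 (FDR control)** *Fix $q$ and $\kappa\in(0,q]$. In Algorithm 1, call $t$ acceptable if*

$$
\widehat V_{e^{-x}}(t)\le(q-\kappa+\kappa x)R(t)\quad\text{for all }x>0.
$$

*Under Assumption 1, this rule has $\mathrm{FDR}\le q$.*

The condition is a finite check. It says that $a\le\{q-\kappa+\kappa\log^+\mathcal E(a,t)\}R(t)$ for all $a\in\{0,\dots,R(t)\}$.

To describe the width of the envelope, define

$$
D_m(b)=\min\Big\{\log(b\vee1),\ \Big|\log\frac{b\vee1}{m}\Big|\Big\},\qquad y_m(b)=2\log\frac1\alpha+9+4\log\{2+D_m(b)\},
$$

and $\Psi_m(b)=b+2\sqrt{b\,y_m(b)}+2y_m(b)$.

**Proposition 2 (Pathwise width)** *For every data set and every $t$,*

$$
\widehat V_\alpha(t)\le\Psi_n\big(L(\Psi_M(K(t)))\big).
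$$

Thus the corrections to the plug-in count $L(K(t))$ scale with square roots of tail counts. The corrections in (1) scale with the full sample sizes.

## 5 Power Analysis

We now ask how many selections the certificate costs, whether another procedure can pay less, and how RKTD compares with AKTD under the same-null assumption.

### 5.1 Setup

Fix $q$ and let $n\to\infty$. All other quantities may depend on $n$. The pool is i.i.d. with a continuous, strictly increasing distribution function $Q$. The candidates are i.i.d. from a mixture of members and non-members, independently of the pool. Let $p_j=1-Q(W_j)$ have a positive density $f$ on $(0,1)$, and put

$$
F(s)=\int_0^sf,\qquad G(s)=\int_{1-s}^1f,\qquad\omega(s)=\frac{f(1-s)}{f(s)}.
$$

The ratio $G/F$ is the population version of the FDP estimate used by an oracle knockoff filter that knows the reflection. Suppose that $u\in(0,1/2)$ solves $G(u)=qF(u)$. Write

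$$
r=nF(u),\qquad v=qr,\qquad k=Mu,\qquad\beta=\frac{uf(1-u)}{G(u)},\qquad x=\log\frac1\alpha.
$$

We call $r$ the oracle count. The sequence of instances is *regular* if the following hold.

- **(R1)** The function $\log f(s)$ is Lipschitz in $\log\{s/(1-s)\}$, uniformly in $n$, and $\liminf\beta>0$.
- **(R2)** The function $\omega$ is nondecreasing and $\omega(u)\to\omega_*\in(q,1)$. For each fixed $\zeta\in(0,1)$, $\liminf|\omega((1\pm\zeta)u)-\omega(u)|>0$.
- **(R3)** We have $x=o(v\wedge k)$ and $\log\{2+D_n(v)\}+\log\{2+D_M(k)\}=o(x)$.

Sparse sequences with $u\to0$ are allowed. The second part of (R3) forces $\alpha\to0$, and it holds whenever $x/\log\log(n+M)\to\infty$. If $f$ is fixed, $\alpha$ may tend to zero arbitrarily slowly.

For example, apply any increasing homeomorphism of $\mathbb R$ to a $N(0,1)$ pool, $N(0,\sigma^2)$ nulls and $N(\mu,\sigma^2)$ members. Fix $\mu,\sigma>0$ and a member fraction in $(0,1)$, and suppose $q<G(1/2)/F(1/2)$. On the Gaussian scale $z$, the derivative of $\log f$ is $O(1+|z|)$, while that of $\log\{s/(1-s)\}$ has exact order $1+|z|$. Also, $\omega$ increases strictly from zero. Hence (R1) and (R2) hold, although the null laws differ when $\sigma\ne1$.

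### 5.2 The Sharp Cost of Certification

A *product model* has a fixed set $\mathcal H_0$ and independent statistics, with one law for the nulls, one for the members and one for the pool. Let $\mathcal P_{\rm sym}$ consist of the product models in which a single continuous, strictly increasing map makes both the null and pool laws symmetric about zero. These models satisfy Assumption 1. Let $\mathcal P_{\rm same}$ consist of the product models in which the two laws agree.

A rule $S$ is *valid* on a class if $\mathbb P(\mathrm{FDP}(S)>q)\le\alpha$ for every model in the class. It may be randomized, may select any subset, and may be designed with knowledge of $f$ and $Q$.

**Theorem 2 (Instance optimality)** *Consider a regular sequence, fix $\eta>0$, and put*

$$
\Delta=\frac2{\omega_*-q}\sqrt{x\Big(v+\frac{\beta^2v^2}k\Big)}.
$$

*Then $\Delta=o(r)$, and the following hold.*

*(a) RKTD satisfies $|\widehat S|=r-(1+o_P(1))\Delta$.*

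*(b) Every sequence of rules valid on $\mathcal P_{\rm sym}$ satisfies $\mathbb P(|S|\ge r-(1-\eta)\Delta)\to0$.*

*(c) If $f$ is constant on $[1/2,1)$, every sequence of rules valid on $\mathcal P_{\rm same}$ satisfies $\mathbb P(|S|\ge r-(1-\eta)\Delta/\sqrt2)\to0$.*

The term $v$ in $\Delta$ comes from the signs of the nulls. The term $\beta^2v^2/k$ comes from learning the reflection. Part (b) uses only product models, so the dependence and heterogeneity allowed in Theorem 1 cost nothing at this order.

Part (c) describes a same-null model with no members below the null median. There $G(s)=\pi_0s$, where $\pi_0$ is the null fraction. So $r$ is also the population count of Benjamini–Hochberg with both the null law and $\pi_0$ known. In this setting, dropping the same-null assumption is free at first order and costs a factor of at most $\sqrt2$ at second order.

### 5.3 Comparison with Certified AKTD

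**Proposition 3 (Fixed confidence and FDR)** *Let $f$ be fixed and satisfy (R1) and (R2), and let $M\asymp n$. Then RKTD at fixed $\alpha$ selects at least $r-O_P(\sqrt n)$ candidates. So does the rule of Corollary 1 with $\kappa=q/\sqrt n$.*

To control the FDR, AKTD lowers its level by order $\alpha$ and also pays (1). Its total correction on the count scale is then at least of order $n\alpha+\sqrt{n\log(1/\alpha)}\gtrsim\sqrt{n\log n}$. The difference is larger when members are few.

**Corollary 2 (Strong signals)** *Assume the same-null model with a continuous law, and suppose that every member exceeds every pool statistic. Let $x=\log(1/\alpha)\ge1$. There is an absolute constant $c$ such that, if*

$$
M\ge cx\qquad\text{and}\qquad n_1\ge c\,(1+n_0/M)\,x/q,
$$

*then RKTD selects every member with probability at least $1-2\alpha$.*

By (1), a nonempty AKTD selection has at least $\sqrt{2n_0x}/q$ elements. It can have $\mathrm{FDP}\le q$ only if $n_1\ge(1-q)\sqrt{2n_0x}/q$. For fixed $q$ and $M\asymp n_0\asymp n$, the required number of members therefore falls from order $\sqrt{n\log(1/\alpha)}$ to order $\log(1/\alpha)$.

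**Example 2.** In the model of Corollary 2, take $n_0=n_1=500$, $M=1000$, $q=0.1$ and $\alpha=0.05$. These are the sizes of the MIMIR-Arxiv experiment of Wang et al. [2026]. Even with $\bar n_0=500$, the penalty (1) exceeds $112>qn$, so certified AKTD selects nothing on every data set. RKTD selects all 500 members with probability above $0.98$.

**Limitations and scope.** RKTD does not contain the AKTD selection on every data set. By Example 1, no rule valid under Assumption 1 can do so. Members in the lower tail make RKTD conservative, and conformal envelopes can be tighter when exchangeability holds. Assumption 1 excludes a pure upward shift of the nulls relative to the pool. We have run no language-model experiments and do not claim that the assumption holds for any particular pair of corpora.

## 6 Conclusion

An external pool can certify training data detections even when its distribution differs from that of the evaluated non-members. A shared reflection is enough. RKTD learns the reflection from ranks, bounds the FDP in finite samples, and attains the smallest possible second-order cost at regular instances. The exact cost at a fixed confidence level remains open.

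# APPENDIX

## A Proofs for RKTD

### A.1 Proof of Proposition 1

(i) Break ties with independent uniform marks. By exchangeability, the ranks of the $n_0+M$ statistics form a uniform permutation. Draw an independent sample of the same size from the uniform law on $(-1,1)$, and assign its order statistics according to these ranks. The assigned variables are i.i.d. uniform, which gives (a). They respect the order of the statistics, which gives (b).

(ii) Take $Z_j=\sigma_j\xi_j$ and $Z'_i=\sigma'_i\xi'_i$. Part (a) follows by conditioning on the scales and the absolute values of the noise. Part (b) follows from monotonicity of $\phi$.

(iii) Put $Y_j=2Q(W_j)-1$. The hypothesis says that $\mathbb P(Y_j\ge y)\le\mathbb P(-Y_j\ge y)$ for $y\ge0$. Taking right limits and complements extends this to $y<0$. Hence $Y_j$ is stochastically dominated by the equal mixture of the laws of $Y_j$ and $-Y_j$, which is symmetric. Independently for each $j$, couple $Y_j$ with a variable $Z_j\ge Y_j$ having this mixture law. Put $Z'_i=2Q(C_i)-1$. The latent variables are independent and symmetric. Finally, $Z_j\le Z'_i$ gives $Q(W_j)\le Q(C_i)$, and so $W_j\le C_i$. ∎

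### A.2 Proof of the RKTD Certificate

Condition on the latent absolute values. List the nonzero latent variables by decreasing absolute value, breaking ties in a fixed order. Among the first $i$, let $a_i,b_i$ count the positive and negative null variables. Let $a'_i,b'_i$ count the positive and negative pool variables. Put

$$
X_i=E_n(a_i,b_i)\,E_M(b'_i,a'_i).
$$

Each step reveals one fair sign and changes one factor. Since $E_m(a+1,b)+E_m(a,b+1)=2E_m(a,b)$, the sequence is a nonnegative martingale with $X_0=1$. Ville's inequality gives $\max_iX_i<1/\alpha$ with probability at least $1-\alpha$. We work on this event.

Fix $t$ with $V(t)\ge1$, as the other case is trivial. Let $z=\min\{Z_j:j\in\mathcal H_0,\ W_j\ge t\}$, and define

$$
a=\#\{j:Z_j\ge z\},\quad b=\#\{j:Z_j\le-z\},\quad a'=\#\{i:Z'_i\ge z\},\quad b'=\#\{i:Z'_i\le-z\}.
$$

We claim that

$$
V(t)\le a,\qquad a'\le K(t),\qquad b\le L(b').
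$$

The first inequality follows from the definition of $z$. For the second, apply Assumption 1(b) to a null attaining the minimum: $Z'_i\ge z$ implies $C_i\ge t$. The third is trivial if $b'=M$. Otherwise, take a null with $Z_j\le-z$. There are $M-b'$ pool variables with $Z'_i>-z$, and each satisfies $C_i\ge W_j$. Hence $W_j\le C_{(b'+1)}$, and this null is counted in $L(b')$.

Taking $l=b'$ and using monotonicity gives

$$
\mathcal E(V(t),t)\le E_n(a,b)\,E_M(b',a').
$$

If $z>0$, the right side equals $X_i$, where $i$ counts the latent absolute values that are at least $z$.

If $z\le0$, let $i$ count the absolute values strictly above $|z|$. Each remaining variable lies in $[z,-z]$ and is counted in both arguments of its factor. Since $(1+\lambda)(1-\lambda)\le1$, the right side is at most $X_i$.

In both cases $\mathcal E(V(t),t)<1/\alpha$, so $V(t)\le\widehat V_\alpha(t)$. Evaluating this at $\tau$ proves the FDP statement of Theorem 1. ∎

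### A.3 Proof of FDR Control

For each fixed $x>0$, Theorem 1 shows that the rule of Corollary 1 satisfies $\mathbb P(\mathrm{FDP}>q-\kappa+\kappa x)\le e^{-x}$. Integrating over $x$ gives $\mathbb E(\mathrm{FDP}-q+\kappa)_+\le\kappa$. Hence $\mathrm{FDR}\le q$. ∎

### A.4 A Lower Bound for the Mixture

For $a>b\ge0$, let

$$
J(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},
$$

with $0\log0=0$. Set $J(a,b)=0$ for $a\le b$. Pinsker's inequality, followed by solving a quadratic, gives

$$
(a-b)_+^2\le2(a+b)J(a,b),\qquad a\le b+2\sqrt{bJ(a,b)}+2J(a,b).\tag{2}
$$

**Lemma 1 (Mixture bound)** *For integers $a,b\ge0$ and $J=J(a,b)$,*

$$
E_m(a,b)\ge\frac{e^J}{6(1+J)^2\{2+D_m(b)\}^2}.
$$

**Proof.** If $J<1$, the right side is below $1/4$. Assume $J\ge1$, and put $\lambda_*=(a-b)/(a+b)$.

The function $a\log(1+\lambda)+b\log(1-\lambda)$ is concave, vanishes at zero, and equals $J$ at $\lambda_*$. At $\lambda_*e^{-w}$, with $w>0$, it is therefore at least $e^{-w}J\ge(1-w)J$. Also, $d_m$ is 1-Lipschitz in $\log\lambda$, so $1+d_m(\lambda_*e^{-w})\le\{1+d_m(\lambda_*)\}e^w$. Integrating over $w$ yields

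$$
E_m(a,b)\ge\frac{e^J}{4(2+J)\{1+d_m(\lambda_*)\}^2}.\tag{3}
$$

Let $\bar b=b\vee1$. By (2) and $\log(1+y)\le y$,

$$
J\le(a+b)\lambda_*^2\le2J,\qquad\bar b\le a+b\le3(1+J)\bar b.
$$

Thus $1/6\le\bar b\lambda_*^2\le2J$, and so $|\log(\bar b\lambda_*^2)|\le\log\{3(1+J)\}$. Since $d_m(\bar b^{-1/2})=D_m(b)/2$,

$$
1+d_m(\lambda_*)\le1+\tfrac12D_m(b)+\tfrac12\log\{3(1+J)\}\le\{1+\tfrac12D_m(b)\}\sqrt{3(1+J)}.
$$

Insert this in (3) and use $2+J\le2(1+J)$. ∎

**Proof of Proposition 2.** We have $(1+J)^2\le3.6e^{J/2}$ and $2\log(4\cdot6\cdot3.6)<9$. By Lemma 1, $E_m(a,b)<4/\alpha$ therefore implies $J(a,b)\le y_m(b)$. By (2), it implies $a\le\Psi_m(b)$.

Take $a=\widehat V_\alpha(t)$ and an index $l$ attaining $\mathcal E(a,t)$. Both factors are at least $1/4$, so both are below $4/\alpha$. The pool factor gives $l\le\Psi_M(K(t))$. With $L^*=L(\Psi_M(K(t)))$, we then have $E_n(a,L^*)\le E_n(a,L(l))<4/\alpha$. Hence $a\le\Psi_n(L^*)$. ∎

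### A.5 Power of RKTD at Regular Instances

We prove the lower bound on $|\widehat S|$ in Theorem 2(a). The upper bound follows from Theorem 1 and part (b), which is proved in Appendix A.6.

Raising a real threshold $t$ to the smallest $W_j\ge t$ preserves $R$ and does not increase $K$ or $\widehat V_\alpha$. Therefore $\widehat V_\alpha(t)\le qR(t)$ at any real $t$ implies $|\widehat S|\ge R(t)$.

**Local expansions.** By (R1), $G(u)\ge\int_{u/2}^uf(1-s)\,ds\gtrsim uf(1-u)$. Hence $\beta$ is bounded above as well as away from zero. Put

$$
\varepsilon=2\sqrt{x(1/v+\beta^2/k)},\qquad\text{so that}\qquad\Delta=\frac{v\varepsilon}{\omega_*-q}.
$$

By (R3), $\varepsilon\to0$ and $v^{-1/2}+k^{-1/2}=o(\varepsilon)$. In particular $\Delta=o(r)$. For any sequence $\gamma\to0$, (R1) gives

$$
nG((1+\gamma)u)=v+(1+o(1))v\beta\gamma,\qquad nF((1+\gamma)u)=r+(1+o(1))v\beta\gamma/\omega_*.\tag{4}
$$

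**A test threshold.** Fix $\eta\in(0,1)$. Set $\gamma=(1+4\eta)\varepsilon\omega_*/\{\beta(\omega_*-q)\}$, and define $t$ by $1-Q(t)=(1-\gamma)u$. Chebyshev's inequality and (4) give

$$
R(t)=r-(1+4\eta+o_P(1))\Delta,\qquad K(t)=k\{1-\gamma+o_P(\varepsilon)\}.
$$

Consequently

$$
a:=\lfloor qR(t)\rfloor+1=v\{1-\beta\gamma+(1+4\eta)\varepsilon+o_P(\varepsilon)\}.
$$

It suffices to show that $\mathcal E(a,t)\ge e^x$ with probability tending to one.

For fixed $s\ge0$, let $l_s=\lfloor k(1-\gamma+s\varepsilon/\beta)\rfloor$. The uniform order statistic $Q(C_{(l_s+1)})$ has mean $(l_s+1)/(M+1)$ and standard deviation $O(u/\sqrt k)$. It thus equals $u\{1-\gamma+s\varepsilon/\beta+o_P(\varepsilon)\}$. Given the pool, $L(l_s)$ is binomial with success probability $G(Q(C_{(l_s+1)}))$. Hence

$$
L(l_s)=v\{1-\beta\gamma+s\varepsilon+o_P(\varepsilon)\}.
$$

Put $A=v\varepsilon^2/4$ and $B=k\varepsilon^2/(4\beta^2)$, and fix an integer $I$ with $I\eta\ge1+2\eta$. By (2), with probability tending to one, every $s\in\{0,\eta,\dots,I\eta\}$ satisfies

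$$
J(a,L(l_s))\ge A(1+3\eta-s)_+^2,\qquad J(l_s,K(t))\ge B(s-\eta)_+^2.
$$

**The minimum over reflections.** Since $1/A+1/B=1/x$, Cauchy–Schwarz gives $Ay^2+Bz^2\ge x(y+z)^2$. We bound the product defining $\mathcal E(a,t)$ in three ranges.

- If $l\le l_0$, it is at least $E_n(a,L(l_0))/4$, and $J(a,L(l_0))\ge(1+\eta)^2x$.
- If $l\ge l_{I\eta}$, it is at least $E_M(l_{I\eta},K(t))/4$, and $J(l_{I\eta},K(t))\ge(1+\eta)^2x$.
- If $l_s\le l\le l_{s+\eta}$ for consecutive grid points, it is at least $E_n(a,L(l_{s+\eta}))E_M(l_s,K(t))$. The two values of $J$ sum to at least $x\{(1+2\eta-s)_++(s-\eta)_+\}^2\ge(1+\eta)^2x$.

At the grid points, $D_n(L(l_s))=D_n(v)+o_P(1)$ and $D_M(K(t))=D_M(k)+o_P(1)$. Also, $J-2\log(1+J)\ge J/(1+\eta)-c_\eta$ for a constant $c_\eta$. Lemma 1 and (R3) now give

$$
\log\mathcal E(a,t)\ge(1+\eta)x-o_P(x).
$$

Hence $|\widehat S|\ge r-(1+4\eta+o_P(1))\Delta$, and $\eta$ is arbitrary. ∎

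### A.6 Limits for Arbitrary Procedures

We prove Theorem 2(b) and (c), working on the scale $s=1-Q(w)$. We first attach labels to the observed data so that every large selection has FDP above $q$. We then compare this labeled law with a model on which the rule is valid.

**Step 1: Labels.** Take $\delta,\theta\ge0$ with $\delta+\beta\theta=\rho\varepsilon$, where $\rho>0$ is a constant. Both parameters are $O(\varepsilon)$. Put

$$
T(s)=s+\theta\min(s,u),\qquad s_0=(1-\theta u)/2.
$$

By (R1) and $\omega_*<1$, $u$ stays away from $1/2$. Thus $u<s_0$ for large $n$. The map $\iota(s)=1-T(s)$ sends $(0,s_0]$ onto $[s_0,1)$. Extend it to a continuous decreasing involution of $(0,1)$. This is a perturbed reflection.

For almost every $s\in(0,s_0)$, define $f^\iota(s)=f(\iota(s))T'(s)$ and $h(s)=\min\{f^\iota(s),f(s)\}$. Set

$$
\pi(s)=(1+\delta\mathbf 1\{s\le u\})\frac{h(s)}{f(s)},\qquad\pi(\iota(s))=\frac{h(s)}{f^\iota(s)}.
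$$

The logits of $T(s)$ and $s$ differ by $O(\varepsilon)$, uniformly on $(0,s_0)$. So (R1) gives $f^\iota(s)=f(1-s)(1+O(\varepsilon))$. Since $\omega\le\omega(1/2)=1$ on this interval, we have uniformly

$$
\pi=\omega+O(\varepsilon)\ \text{ on }(0,s_0),\qquad\pi=1-O(\varepsilon)\ \text{ on }(s_0,1).\tag{5}
$$

For large $n$, it follows from $\omega_*<1$ that $h=f^\iota$ on $(0,u]$ and that $0\le\pi\le1$.

Under $\widetilde{\mathbb P}$, generate the data as in Section 5.1. Then label each candidate null with probability $\pi(p_j)$, independently. The law of $S$ is unchanged. The null part of the candidate law is $\nu(ds)=\pi(s)f(s)\,ds$. By (4),

$$
n\nu((0,u])=(1+\delta)\,nG((1+\theta)u)=v\{1+\rho\varepsilon+o(\varepsilon)\}.\tag{6}
$$

**Step 2: Large selections fail.** We show that, for each constant $\rho'<\rho$,

$$
\widetilde{\mathbb P}\big(|S|\ge r-\rho'\Delta,\ \mathrm{FDP}(S)\le q\big)\to0.\tag{7}
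$$

Write $\omega_u=\omega(u)$ and $Y=\sum_j(\omega_u-\pi(p_j))_+$. By (5) and monotonicity of $\omega$, the functions $(\omega_u-\pi)_+$ and $(\omega_u-\pi)\mathbf 1_{(0,u]}$ differ by $O(\varepsilon)$ uniformly.

For fixed $\zeta\in(0,1/2)$ and large $n$, (R2) shows that they agree outside $[(1-\zeta)u,(1+\zeta)u]$. By (R1), the integral of $nf$ over this interval is $O(\zeta v)$. Letting $\zeta\downarrow0$ and using (6) gives

$$
\mathbb EY=(\omega_u-q)r-\rho v\varepsilon+o(v\varepsilon).
$$

Moreover, $\operatorname{Var}Y\le\mathbb EY=O(v)=o(v^2\varepsilon^2)$. Simultaneously for all sets $S$,

$$
\sum_{j\in S}\pi(p_j)-q|S|\ \ge\ (\omega_u-q)|S|-Y\ =\ (\omega_u-q)(|S|-r)+(\rho+o_P(1))v\varepsilon.
$$

With probability tending to one, this margin is at least $(\rho-\rho')v\varepsilon/2$ whenever $|S|\ge r-\rho'\Delta$. It is also at least $(\omega_u-q)|S|/2$ whenever $|S|>2r$.

Given the data and the randomization of the rule, $|S\cap\mathcal H_0|$ has mean $\sum_{j\in S}\pi(p_j)$ and variance at most $|S|$. Apply Chebyshev's inequality separately for $|S|\le2r$ and $|S|>2r$. The conditional probability of $\mathrm{FDP}\le q$ is $O(1/(v\varepsilon^2)+1/r)=o(1)$. This proves (7).

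**Step 3: Change of measure.** Fix $\eta\in(0,1/2)$. Let $\mathbb P'$ be a mixture over $\mathcal H_0$ of models on which $S$ is valid, and put $\Lambda=\log(d\widetilde{\mathbb P}/d\mathbb P')$. Suppose that

$$
\widetilde{\mathbb E}\Lambda\le(1+o(1))(1-\eta)^2x,\qquad\widetilde{\operatorname{Var}}\,\Lambda=O(x).\tag{8}
$$

Since $x\to\infty$ and $\alpha=e^{-x}$,

$$
\widetilde{\mathbb P}(\mathrm{FDP}>q)\le\widetilde{\mathbb P}(\Lambda>(1-\eta)x)+e^{(1-\eta)x}\alpha\to0.
$$

Together with (7), this gives $\mathbb P(|S|\ge r-\rho'\Delta)\to0$ for all $\rho'<\rho$. As $\eta$ is arbitrary, it remains to obtain (8) with $\rho=1-\eta$ for part (b), and with $\rho=(1-\eta)/\sqrt2$ for part (c).

In both constructions, the labeled candidates remain i.i.d. and their member part $f\,ds-\nu$ is unchanged. Conditioning on the labels therefore gives product models.

**Step 4: Part (b).** Choose

$$
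\delta=\frac{4(1-\eta)x}{v\varepsilon},\qquad\theta=\frac{4(1-\eta)\beta x}{k\varepsilon},
$$

so that $\delta+\beta\theta=(1-\eta)\varepsilon$. Under $\mathbb P'$, replace $\nu$ and the uniform pool law by their averages with their images under $\iota$.

Define $g(s)=s_0-s$ and $g(\iota(s))=s-s_0$ for $s\le s_0$. The map $w\mapsto g(1-Q(w))$ is continuous and strictly increasing, and it makes both new laws symmetric. Thus $\mathbb P'$ is a mixture of models in $\mathcal P_{\rm sym}$.

Change of variables gives $\nu(\iota(U))=\int_Uh$ for Borel sets $U\subset(0,s_0)$. The likelihood ratio of one observation therefore equals one except in the following cases.

| Observation | Probability under $\widetilde{\mathbb P}$ | Likelihood ratio |
|---|---|---|
| Null in $(0,u]$ | $(1+\delta)G(T(u))$ | $(1+\delta)/(1+\delta/2)$ |
| Null in $\iota((0,u])$ | $G(T(u))$ | $1/(1+\delta/2)$ |
| Pool value in $(0,u]$ | $u$ | $1/(1+\theta/2)$ |
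| Pool value in $\iota((0,u])$ | $(1+\theta)u$ | $(1+\theta)/(1+\theta/2)$ |

Since $J(1+y,1)\sim y^2/4$ as $y\downarrow0$,

$$
\widetilde{\mathbb E}\Lambda=nG(T(u))J(1+\delta,1)+kJ(1+\theta,1)\sim\frac{v\delta^2+k\theta^2}4=(1-\eta)^2x.
$$

By independence, the variance is $O(v\delta^2+k\theta^2)=O(x)$. This proves (8).

**Step 5: Part (c).** Let $f=\pi_0$ on $[1/2,1)$. Then $\beta=1$ and $v=n\pi_0u$. Also $f\ge\pi_0$ everywhere, since $\omega\le1$ on $(0,1/2]$. Choose $\theta=0$ and $\delta=(1-\eta)\varepsilon/\sqrt2$.

Let $H_a$ be the probability law with density proportional to $1+a\mathbf 1_{(0,u]}$. Then $\nu=\pi_0(1+\delta u)H_\delta$, and the pool law is $H_0$. Under $\mathbb P'$, replace both $H_\delta$ and $H_0$ by $H_\gamma$, where $\gamma=\delta v/(v+k)$. This gives a mixture of models in $\mathcal P_{\rm same}$.

The laws $H_a$ form an exponential family with natural parameter $\log(1+a)$. For $a\to0$, the sufficient statistic $\mathbf 1_{(0,u]}$ has variance at most $(1+o(1))u$. For $a,a'\to0$, Taylor's theorem therefore gives

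$$
\mathrm{KL}(H_a\|H_{a'})\le(1+o(1))\,u(a-a')^2/2.
$$

The log likelihood ratio has second moment $O(u(a-a')^2)$ under $H_a$. Consequently

$$
\widetilde{\mathbb E}\Lambda\le(1+o(1))\frac{v(\delta-\gamma)^2+k\gamma^2}2=(1+o(1))\frac{\delta^2vk}{2(v+k)}=(1+o(1))(1-\eta)^2x,
$$

and the variance is $O(x)$. This proves (8) and completes the proof of Theorem 2. ∎

### A.7 Proof of Proposition 3

Fix $w>0$, put $s_n=u-w/\sqrt n$, and define $t$ by $1-Q(t)=s_n$. Apply the DKW inequality to the candidates and to the pool. It gives

$$
R(t)=nF(s_n)+O_P(\sqrt n),\qquad K(t)=Ms_n+O_P(\sqrt n),\qquad L(l)=nG(l/M)+O_P(\sqrt n).
$$

The last bound is uniform over $l/M\in[u/2,3/4]$, where $G$ is Lipschitz. None of the error bounds depends on $w$.

Let $0<x\le\sqrt n/q$ and $\alpha=e^{-x}$. With probability tending to one, $K(t)\asymp M$. Its $D_M$ term is then bounded, and $\Psi_M(K(t))-K(t)=O(\sqrt{n(1+x)})=o(n)$. It follows that $L(\Psi_M(K(t)))\asymp n$, so its $D_n$ term is bounded too.

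The derivative of $G-qF$ at $u$ is $(\omega_*-q)f(u)>0$. Proposition 2 now gives, uniformly in these $x$,

$$
\widehat V_{e^{-x}}(t)-qR(t)\le\sqrt n\,\{c_1\sqrt{1+x}-c_2w+O_P(1)\},
$$

with $c_1,c_2>0$ independent of $w$. For fixed $x$, a large $w$ makes this negative with probability arbitrarily close to one. Since $R(t)=r-O_P(\sqrt n)$, the first claim follows.

For the FDR rule, the left side must be at most $\kappa(x-1)R(t)$. With probability tending to one, $c_3\sqrt n\le\kappa R(t)\le\sqrt n$ for a constant $c_3>0$. Since $\sup_{x>0}\{c_1\sqrt{1+x}-c_3x\}<\infty$, a large $w$ again suffices. For $x>\sqrt n/q$, the requirement is automatic because $q-\kappa+\kappa x\ge1$. ∎

### A.8 Proofs of Corollary 2 and Example 2

Let $t$ be the smallest member statistic, so that $K(t)=0$ and $R(t)\ge n_1$.

**Corollary 2.** Put $l_0=\lfloor\Psi_M(0)\rfloor$, so that $x\le l_0+1=O(x)$. For large enough $c$, we have $w=8(l_0+1)/M<1$. Transform the null and pool statistics to uniform variables by their common distribution function.

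Chernoff's bounds show that each of the following events fails with probability at most $e^{-x}$:

- At least $l_0+1$ pool values lie below $w$.
- At most $2n_0w+x$ null values lie below $w$.

On both events, $L(l_0)\le2n_0w+x$, because no member is counted. Since $\Psi_n(b)=O(b+x)$, Proposition 2 gives $\widehat V_\alpha(t)=O((1+n_0/M)x)$. This is at most $qn_1$ when $c$ is large. ∎

**Example 2.** Inequality (3) gives $E_M(12,0)>99$. With $J(51,16)\in(9.61,9.62)$ and $d_n(35/67)<0.65$, it also gives $E_n(51,16)>100$.

Suppose $L(11)\le16$. For $l\le11$ the candidate factor in $\mathcal E(51,t)$ exceeds $100$, and for $l\ge12$ the pool factor exceeds $99$. The other factor is at least $1/4$. Thus $\mathcal E(51,t)>20=1/\alpha$, and $\widehat V_\alpha(t)\le50\le qR(t)$.

If $L(11)\ge17$, then at least 17 of the lowest 28 null and pool statistics are nulls. This count is hypergeometric with success fraction $1/3$. The binomial Chernoff bound also holds for sampling without replacement [Hoeffding, 1963]. The probability is therefore at most

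$$
\exp\{-17\log(51/28)-11\log(33/56)\}<0.013.\qquad∎
$$
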